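# A Short Proof of Optimal Tree Encoding for Besov Balls

Claude

*Autonomous unpublished manuscript*

Cohen, Dahmen, Daubechies, and DeVore used wavelet trees to build a universal, progressive encoder which attains the Kolmogorov entropy of Besov balls. We give a short proof of their theorem. The binary digits of the wavelet coefficients are grouped into packets, each packet is described by its own tree, and the packets are sorted by a single key. One estimate then controls tree approximation, quantization, and entropy. It holds on bounded Lipschitz domains, for each prescribed $1\le p\le\infty$, and for all Besov balls that are compact in $L_p$ and characterized by the chosen wavelets. The uniform norm needs no separate argument, and for these balls the constants do not depend on $p$. For $\lambda<p<\infty$ the proof also covers the larger tree classes $\mathcal B_\lambda(L_p)$.

*Key Words:* tree approximation; bit planes; progressive encoding; Kolmogorov entropy.

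## 1. INTRODUCTION

A wavelet encoder has to transmit the positions of the important coefficients as well as their values. Positions are cheap when they form a tree, a fact exploited in Shapiro's image coder [10]. Cohen, Dahmen, Daubechies, and DeVore [3] proved that an encoder of this kind can be optimal for a whole scale of smoothness classes at once. The purpose of this article is to simplify both their construction and its analysis.

### 1.1. Background and Main Results

Fix a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ and a system of bounded, compactly supported biorthogonal wavelets. All constants may depend on these data. Errors are measured in the norm $\|\cdot\|_p$ of $L_p(\Omega)$, and we write $f=\sum_\nu a_\nu\psi_\nu$ with the wavelets normalized in $L_p$.

Each index $\nu$ is attached to a dyadic cube of sidelength at most one. A set of such cubes is a *tree* if it contains the parent of each member of sidelength less than one. Let $\Sigma_n^t$ consist of the wavelet sums whose cubes lie in a tree with at most $n$ members, and put
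$$t_n(f)_p:=\inf_{S\in\Sigma_n^t}\|f-S\|_p .$$
Let $\mathcal T(f,\eta)$ be the smallest tree containing the cubes of all $\nu$ with $|a_\nu|\ge\eta$. The class $\mathcal B_\lambda(L_p(\Omega))$ of [3] is defined by the finiteness of
$$\|f\|_{\mathcal B_\lambda}^\lambda:=\sup_{\eta>0}\ \eta^\lambda\,\#\mathcal T(f,\eta).$$
As in [3], the Besov spaces $B^s_q(L_\tau(\Omega))$ carry their wavelet quasi-norms (see Section 2), so the wavelets must be sufficiently regular for the values of $s$ considered. We write $U(X)$ for the unit ball of $X$.

**THEOREM 1.1.** *Let $1\le p\le\infty$. There are an explicit encoder, which turns the wavelet coefficients of $f\in L_p(\Omega)$ into an infinite bitstream, and an explicit decoder, which turns the first $n$ bits into a function $f_n\in\Sigma_n^t$, such that the following hold for every $n\ge0$.*

(i) *If $0<\lambda<p<\infty$ and $f\in U(\mathcal B_\lambda(L_p(\Omega)))$, then*
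$$\|f-f_n\|_p\le C(p,\lambda)\,(n+1)^{-(1/\lambda-1/p)}.$$

(ii) *If $s>0$, $0<\tau,q\le\infty$, $\delta:=s-d/\tau+d/p>0$, and $f\in U(B^s_q(L_\tau(\Omega)))$, then*
$$\|f-f_n\|_p\le C(s,\delta)\,(n+1)^{-s/d}.$$

*The encoder and decoder depend on $p$, but not on $\lambda,s,\tau,q$, or $n$.*

These are the distortion-rate bounds of [3, Theorem 7.1], together with the Besov case of [3, Theorem A.3]. Recall that the entropy $H_\epsilon(K)$ is the base two logarithm of the least number of $\epsilon$-balls of $L_p(\Omega)$ that cover $K$.

**COROLLARY 1.2.** *For parameters as in* (i) *and* (ii)*, respectively, and $n\ge1$,*
$$t_n(f)_p\le C\|f\|_{\mathcal B_\lambda}\,n^{-(1/\lambda-1/p)},\qquad t_n(f)_p\le C\|f\|_{B^s_q(L_\tau)}\,n^{-s/d}. \tag{1.1}$$
*For parameters as in* (ii)*,*
$$H_\epsilon\big(U(B^s_q(L_\tau(\Omega)))\big)\asymp\epsilon^{-d/s},\qquad 0<\epsilon\le\epsilon_0, \tag{1.2}$$
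*where $\epsilon_0$ and the constants depend only on $s$ and $\delta$. The upper estimate holds for all $\epsilon>0$.*

This contains Corollaries 4.2 and 7.2 and Theorem 1.1 of [3].

### 1.2. Earlier Proofs and the Present Approach

For Sobolev balls, (1.2) goes back to Birman and Solomjak [2]. A standard proof for Besov balls distributes the bits among the dyadic levels and applies entropy estimates for finite dimensional balls [6]. Birgé and Massart [1] keep a prescribed number of coefficients on each level, by a procedure that serves all $p$ at once. Kerkyacharian and Picard [7] give a universal code based on thresholding, quantization, and replication. These arguments address (1.2), rather than wavelet trees or the classes $\mathcal B_\lambda$.

The proof in [3] estimates thresholding and quantization errors separately, both by means of an inequality of Temlyakov [12]. Its encoder coordinates streams of positions, signs, and refinements along a growing tree. Temlyakov's inequality fails for $p=\infty$. That case is therefore treated by a second construction, with level-dependent thresholds, new trees, and a new quantizer.

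We expand the coefficients in binary from the outset, so that there is only one kind of error, namely digits that have not yet arrived. The digits of weight $2^{-k}$ are divided into *packets* according to their level modulo $\lceil p\rceil$. For $p=\infty$ this means one level per packet. The wavelets in a packet then cannot pile up at a point, whatever the value of $p$. A packet whose tree has $m$ cubes costs $O(m)$ bits, and we send the packets essentially in increasing order of $2^km$. Small packets thus overtake large ones, and this replaces any explicit allocation of bits to levels.

Several ingredients are borrowed. Bit planes and tree addressing come from [3, 10]. A grouping of coefficients by level and magnitude appears in the runlength coder of [3, Appendix B]. Lemma 3.1 adapts the pointwise proof of Temlyakov's inequality [5, 12], and Lemma 3.2 starts from the Chebyshev estimate used in [3]. Ordering data by cost per unit of error removed is a principle of practical coding; see Li and Lei [8] and Taubman [11]. Our contribution is the choice of packets and key, and the resulting single proof for all $p$.

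### 1.3. Organization of Material

Section 2 fixes notation. Section 3 estimates the norms and sizes of the packets. The encoder is described in Section 4 and analyzed in Section 5. Section 6 recovers the estimates for the particular approximants of [3], and the Appendix treats an auxiliary class introduced there for $p=\infty$. No result of [3] is used in the proofs.

## 2. WAVELETS AND BESOV BALLS

We use real tensor product wavelets as in [3, 4]. An index $\nu=(I,v)$ consists of a cube $I=2^{-j}(z+[0,1]^d)$, with $j\ge0$ and $z\in\mathbb Z^d$, and a type $v\in\{0,1\}^d$. The type $v=0$ stands for the scaling function and occurs only for $j=0$. We call $|\nu|:=j$ the *level* and set
$$\psi_\nu:=2^{jd/p}\psi^v(2^j\cdot-z),\qquad \tilde\psi_\nu:=2^{jd(1-1/p)}\tilde\psi^v(2^j\cdot-z).$$

We retain only the indices of cubes having a wavelet that is not identically zero on $\Omega$. These cubes lie in a fixed box with integer vertices. Let $\mathcal D_j$ be the set of all dyadic cubes of level $j$ in that box, so that $\#\mathcal D_j=2^{jd}\#\mathcal D_0$.

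If $\chi_\nu$ is the indicator function of a suitable fixed dilate of $I$, then, with $j=|\nu|$,
$$|\psi_\nu|\le C2^{jd/p}\chi_\nu,\quad |\tilde\psi_\nu|\le C2^{jd(1-1/p)}\chi_\nu,\quad \int\chi_\nu\le C2^{-jd},\quad \sum_{|\mu|=j}\chi_\mu\le C. \tag{2.1}$$
Here $C$ is independent of $p$.

Following [3], we regard $f$ as given together with an extension in $L_p(\mathbb R^d)$, and put $a_\nu:=\langle f,\tilde\psi_\nu\rangle$. The series $\sum a_\nu\psi_\nu$, summed by levels, converges to $f$ in $L_1(\Omega)$. By Hölder's inequality the coefficients are bounded, and they tend to zero if $p<\infty$.

In this normalization the Besov quasi-norm of [3] reads
$$\|f\|_{B^s_q(L_\tau)}:=\Big\|\Big(2^{j\delta}\,\|(a_\nu)_{|\nu|=j}\|_{\ell_\tau}\Big)_{j\ge0}\Big\|_{\ell_q},\qquad \delta=s-\frac d\tau+\frac dp . \tag{2.2}$$
The unit ball consists of the functions having an extension for which (2.2) is at most one, and the encoder receives the coefficients of that extension. (One extension operator serves all $s,\tau,q$ up to equivalence of quasi-norms [9].)

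The definition of $\mathcal T(f,\eta)$ in [3] thresholds the $\ell_p$ norm of the coefficients of a cube, whereas we threshold their maximum. The quasi-norms $\|\cdot\|_{\mathcal B_\lambda}$ so obtained are equivalent, and our unit ball is the larger one.

## 3. A DECOMPOSITION INTO PACKETS

Write
$$|a_\nu|=\sum_{k\in\mathbb Z}b_{\nu,k}2^{-k},\qquad b_{\nu,k}\in\{0,1\},$$
using the terminating expansion when there is a choice. Call two levels *equivalent* if they are congruent modulo $\lceil p\rceil$ or, when $p=\infty$, if they are equal. A *packet of plane $k$* is a nonempty set
$$\pi=\{\nu:\ b_{\nu,k}=1,\ |\nu|\in c\},$$
where $c$ is an equivalence class of levels. Let $\mathcal P_k$ be the collection of these packets. Packets of different planes are regarded as distinct.

Every packet is finite: for $p<\infty$ the coefficients tend to zero, and for $p=\infty$ only one level occurs. The *size* $m(\pi)$ is the cardinality of the smallest tree $\mathcal T(\pi)$ containing the cubes of $\pi$. For $\pi\in\mathcal P_k$ put
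$$g_\pi:=2^{-k}\sum_{\nu\in\pi}\operatorname{sign}(a_\nu)\psi_\nu,\qquad G_\pi:=2^{-k}\sum_{\nu\in\pi}|\psi_\nu| .$$

Each nonzero digit belongs to exactly one packet, and a subsequence of the partial sums of the wavelet series converges to $f$ almost everywhere. Hence, for any finite collection $\mathcal R$ of packets,
$$\Big|f-\sum_{\pi\in\mathcal R}g_\pi\Big|\le\sum_{\pi\notin\mathcal R}G_\pi\qquad\text{a.e. on }\Omega. \tag{3.1}$$

**LEMMA 3.1.** *For $1\le p\le\infty$ and $\pi\in\mathcal P_k$ we have $\|G_\pi\|_p\le C2^{-k}m(\pi)^{1/p}$, with $C$ independent of $p$.*

*Proof.* From one level of $\pi$ to the next, the height $2^{jd/p}$ at least doubles. By (2.1), only a bounded number of wavelets of each level are nonzero at a given point. Therefore
$$\sum_{\nu\in\pi}|\psi_\nu|\le C\max_{\nu\in\pi}\,2^{|\nu|d/p}\chi_\nu .$$
The maximum is taken over at most $2^dm(\pi)$ functions, each of $L_p$ norm at most $C$. Its norm is thus at most $C(2^dm(\pi))^{1/p}$. ∎

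The next lemma is the only place where the upper estimates use the smoothness of $f$.

**LEMMA 3.2.** *Let $f$ be as in* (i) *or* (ii) *of Theorem 1.1. In case* (ii) *define $\lambda$ by $1/\lambda=s/d+1/p$. For each $0<\alpha\le1$ there is an $M\ge1$, independent of $f$, such that*
$$\sum_{\pi\in\mathcal P_k}m(\pi)^\alpha\le\big(M2^{k\lambda}\big)^\alpha,\qquad k\in\mathbb Z. \tag{3.2}$$
*In case* (ii)*, $M$ depends only on $s$, $\delta$, and a lower bound for $\alpha$.*

*Proof.* Note that $b_{\nu,k}=1$ implies $|a_\nu|\ge2^{-k}$. In case (i), plane $k$ has at most $\lceil p\rceil$ packets, and their trees lie in $\mathcal T(f,2^{-k})$. So $M=\lceil p\rceil^{1/\alpha}$ will do.

In case (ii), fix $k$. Let $n_j$ be the number of indices of level $j$ with $|a_\nu|\ge2^{-k}$, and let $m_j$ be the cardinality of the smallest tree containing their cubes. If $n_j=0$, then $m_j=0$. Otherwise (2.2) gives $n_j^{1/\tau}\le2^{k-j\delta}$. The tree has at most $\min(\#\mathcal D_i,n_j)$ cubes on each level $i\le j$. Thus, for any $0\le\rho<\tau$,
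$$m_j\le\sum_{i=0}^j(\#\mathcal D_i)^{1-\rho/\tau}\,n_j^{\rho/\tau}\le\frac{C}{1-\rho/\tau}\,2^{jd(1-\rho/\tau)+\rho(k-j\delta)} .$$
Since $d/\tau+\delta=d/\lambda$, the last exponent equals $k\lambda+(\rho/\lambda-1)(k\lambda-jd)$.

Put $\gamma:=1-\lambda/\tau=\lambda\delta/d$, so that $\delta/(s+d)\le\gamma\le1$. Both choices $\rho=(1\pm\gamma)\lambda$ are nonnegative and satisfy $\rho/\tau\le1-\gamma^2$. The better of the two yields
$$m_j\le C\gamma^{-2}\,2^{k\lambda}\,2^{-\gamma|k\lambda-jd|}. \tag{3.3}$$

The size of a packet is at most the sum of the $m_j$ over its class of levels. As $\alpha\le1$, the left side of (3.2) is at most $\sum_jm_j^\alpha$, and summing the geometric series given by (3.3) completes the proof. ∎

## 4. A UNIVERSAL PROGRESSIVE ENCODER

*The word of a packet.* Write one bit for each cube of $\mathcal D_0$, telling whether it belongs to $\mathcal T(\pi)$. Then visit the cubes of $\mathcal T(\pi)$ by increasing level, and lexicographically within a level. At a cube $I$, write $2^d$ bits telling which children are in the tree. For each $v\in\{0,1\}^d$, add two bits telling whether $(I,v)$ is absent from $\pi$, present with sign $+$, or present with sign $-$.

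The word has $\#\mathcal D_0+3\cdot2^dm(\pi)$ bits. A reader always knows which cubes remain to be visited, and so recognizes where the word ends.

*The encoder.* Give $\pi\in\mathcal P_k$ the *rank*
$$r(\pi):=k+\lceil\log_2m(\pi)\rceil. \tag{4.1}$$
Because the coefficients are bounded, the nonempty planes $k$ are bounded below. An upper bound on the rank therefore leaves only finitely many planes and trees, and hence finitely many packets.

Let $r_0$ be the minimum of zero and all the ranks. The bitstream begins with $|r_0|$ ones and a zero, and continues with the *rounds* $r=r_0,r_0+1,\dots$. Round $r$ lists the words of the packets of rank $r$, in any fixed order, each preceded by a one. A zero closes the round.

*The decoder.* A complete word gives the indices, the signs, and the size of a packet. Its round gives the rank, and (4.1) then gives $k$. Thus $g_\pi$ is known. We let $f_n$ be the sum of the $g_\pi$ whose words are complete within the first $n$ bits.

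A union of trees is a tree, and each cube has cost at least one bit. Hence $f_n\in\Sigma_n^t$.

## 5. PERFORMANCE OF THE ENCODER

**PROPOSITION 5.1.** *Let $1\le p\le\infty$, $0<\lambda<p$, and $\beta:=1-\lambda/p$. Suppose that* (3.2) *holds for some $M\ge1$ and some $\alpha>0$ with $\theta:=\alpha(1+\lambda)<\beta$. Then*
$$\|f-f_n\|_p\le C(n+1)^{-\beta/\lambda},\qquad n\ge0,$$
*where $C$ depends only on upper bounds for $M$, $\lambda$, $1/\lambda$, and $1/(\beta-\theta)$.*

*Proof.* For an integer $R$, define the real number $N$ by $2^R=M2^{N(1+\lambda)}$. For $\pi\in\mathcal P_k$ put $x_\pi:=2^{k-R}m(\pi)$. A packet has been sent by the end of round $R$ exactly when $x_\pi\le1$, and (3.2) becomes
$$\sum_{\pi\in\mathcal P_k}x_\pi^\alpha\le2^{\theta(k-N)}. \tag{5.1}$$
This inequality controls both the packets sent and the packets missing.

For those sent, we use (3.2) and $\alpha<1$ when $k\le N$. When $k>N$, we use (5.1) and $x_\pi\le x_\pi^\alpha$. Since $\theta<1$,
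$$\sum_{x_\pi\le1}m(\pi)\le\sum_{k\le N}M2^{k\lambda}+\sum_{k>N}2^{R-k}2^{\theta(k-N)}\le C2^{N\lambda}. \tag{5.2}$$

By (5.1), no packet of a plane $k\le N$ is missing, and at most $2^{\theta(k-N)}$ packets of a plane $k>N$ are missing. Each has size at most $M2^{k\lambda}$. Lemma 3.1 and $\theta<\beta$ give
$$\sum_{x_\pi>1}\|G_\pi\|_p\le C\sum_{k>N}2^{\theta(k-N)}2^{-k\beta}\le C2^{-N\beta}. \tag{5.3}$$

It remains to choose $R$. A nonempty plane satisfies $M2^{k\lambda}\ge1$, so $|r_0|\le C$. If $N\ge0$, then by (5.2) the stream up to the end of round $R$ has length at most
$$2|r_0|+R+2+C2^{N\lambda}\le C_02^{N\lambda}.$$
For $n\ge2C_0$, take the largest $R$ with $C_02^{N\lambda}\le n$. Raising $R$ by one multiplies $2^{N\lambda}$ by less than two, so $2^{N\lambda}\ge n/(2C_0)\ge1$. The first $n$ bits therefore include round $R$, and (3.1) and (5.3) give the assertion. For $n<2C_0$, use (5.3) with $R=r_0-1$. It bounds the sum over all packets, and hence $\|f-f_n\|_p$, by a constant. ∎

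*Proof of Theorem 1.1.* Apply Lemma 3.2 and Proposition 5.1 with $\alpha=\beta/(2+2\lambda)$, so that $\theta=\beta/2$. The exponent is $\beta/\lambda=1/\lambda-1/p$, which equals $s/d$ in case (ii). In that case
$$\frac d{s+d}\le\lambda\le\frac ds,\qquad \beta\ge\frac s{s+d},$$
so the constant depends only on $s$ and $\delta$. ∎

*Proof of Corollary 1.2.* Since $f_n\in\Sigma_n^t$, (1.1) follows by homogeneity.

Let $U$ be the Besov ball and $C$ the constant in Theorem 1.1(ii). For $n=\lfloor(C/\epsilon)^{d/s}\rfloor$ we have $\|f-f_n\|_p<\epsilon$ on $U$. There are at most $2^n$ functions $f_n$, whence $H_\epsilon(U)\le(C/\epsilon)^{d/s}$.

The lower estimate is the classical comparison of volumes. Let $\Gamma$ be the set of indices of level $j$ for which $\chi_\nu$ is supported in $\Omega$. Then $L:=\#\Gamma\asymp2^{jd}$ for all $j$ beyond some $j_0$. By (2.1), the map $\Phi g:=(\langle g,\tilde\psi_\nu\rangle)_{\nu\in\Gamma}$ satisfies
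$$\|\Phi g\|_{\ell_1}\le CL^{1-1/p}\|g\|_1\le CL^{1-1/p}\|g\|_p .$$
The unit ball of $\ell_1(\Gamma)$ has volume $2^L/L!\le(2e/L)^L$. So $\Phi$ maps each $\epsilon$-ball into a set of volume at most $(C\epsilon L^{-1/p})^L$.

On the other hand, by (2.2) and biorthogonality, $\Phi(U)$ contains the cube $[-h,h]^\Gamma$ with $h=2^{-j\delta}L^{-1/\tau}$. Since $hL^{1/p}=2^{-j\delta}L^{(\delta-s)/d}\asymp2^{-js}$, we obtain
$$H_\epsilon(U)\ge L\log_2\big(c\,2^{-js}/\epsilon\big),\qquad c=c(s,\delta)>0 .$$
For small $\epsilon$, the largest $j$ with $c2^{-js}\ge2\epsilon$ exceeds $j_0$ and gives $H_\epsilon(U)\ge L\ge c'\epsilon^{-d/s}$. ∎

## 6. DISCUSSION AND CONCLUSION

Our encoder is not the one in [3], but the estimates stated there for $p<\infty$ can also be read off from Section 3.

First, the proof of (3.3) is valid for real $k$. Summing over $j$ gives $\#\mathcal T(f,\eta)\le C\eta^{-\lambda}$ on the Besov ball. This is the embedding of $B^s_q(L_\tau)$ in $\mathcal B_\lambda$ asserted in [3, (4.9)].

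Next, let $f\in U(\mathcal B_\lambda(L_p(\Omega)))$ with $\lambda<p<\infty$. Lemma 3.1 gives
$$\sum_{2^{-k}<\eta}\ \sum_{\pi\in\mathcal P_k}\|G_\pi\|_p\le C\lceil p\rceil\sum_{2^{-k}<\eta}2^{-k(1-\lambda/p)}\le C\eta^{1-\lambda/p}.$$
Discarding the coefficients outside $\mathcal T(f,\eta)$ removes only digits from these planes. So does truncating every coefficient after its digit of weight $\eta=2^{-N}$, which is what the decoder of [3] does. This proves the error bounds (4.8) and (7.2) of [3]. Stage $k$ of that encoder uses $O(1+\#\mathcal T(f,2^{-k}))$ bits, and summing over $0\le k\le N$ gives its length bound (7.1).

Our encoder describes a new tree for every packet and repeats a sign with every nonzero digit. This redundancy costs only a constant factor in the bounds, and it allows the packets to be reordered freely. We make no claim that the constants are competitive in practice.

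## APPENDIX

### A. The Auxiliary Class for $p=\infty$

Theorem A.3 of [3] also covers a class defined by level-dependent thresholds. It plays no role in our proof for Besov balls, but the encoder of Section 4 handles it unchanged.

Let $p=\infty$, and let $\Lambda_j(\eta)$ be the set of cubes of level $j$ carrying a coefficient of modulus at least $\eta$. The defining conditions (A.1), (A.2), and (A.4) of [3] imply that, for some constant $A$ and every $0<\eta\le1$, there is an integer $J\ge1$ with
$$\sum_{j>J}(j-J)\,\#\Lambda_j\big(\eta(j-J)^{-2}\big)\le2^{Jd}\le A\eta^{-\lambda}. \tag{A.1}$$
Those conditions leave the coefficients of levels $0$ and $1$ unrestricted. A bound on the coefficients must therefore be understood as part of the definition of the unit ball.

**PROPOSITION A.1.** *Let $p=\infty$ and $0<\lambda<\infty$. If $f$ satisfies* (A.1) *and $\sup_\nu|a_\nu|\le A$, then $\|f-f_n\|_\infty\le C(A,\lambda)(n+1)^{-1/\lambda}$.*

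*Proof.* Fix $\alpha$ with $1/(1+2\lambda)<\alpha<1/(1+\lambda)$. By Proposition 5.1 it suffices to show that $\sum_jm_j^\alpha\le C2^{k\lambda\alpha}$, with $m_j$ as in the proof of Lemma 3.2. We may assume $k\ge0$, since the $m_j$ increase with $k$ and vanish when $2^{-k}>A$.

For an integer $1\le u\le2^{k/2}$, apply (A.1) with $\eta=u^22^{-k}$. We have $\sum_{j\le J}m_j\le C2^{Jd}$. If $j\ge J+u$, then $\eta(j-J)^{-2}\le2^{-k}$, and counting the cubes of level at most $2J-j$ separately gives
$$m_j\le C2^{(2J-j)d}+2(j-J)\,\#\Lambda_j\big(\eta(j-J)^{-2}\big).$$
These terms also sum to at most $C2^{Jd}$. Only $u-1$ levels have been left out. Hence the decreasing rearrangement $m_1^*\ge m_2^*\ge\cdots$ satisfies
$$\sum_{i\ge u}m_i^*\le C2^{k\lambda}u^{-2\lambda}.$$

Taking $u=\lceil i/2\rceil$ gives $m_i^*\le C2^{k\lambda}i^{-1-2\lambda}$ for $i\le2^{k/2}$. Taking $u=\lfloor2^{k/2}\rfloor$ shows that the remaining $m_i^*$ have bounded sum. They are integers, so their $\alpha$th powers have bounded sum as well. As $\alpha(1+2\lambda)>1$, the required estimate follows. ∎
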